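# Minimax Lag Estimation under Drifting Hölder Confounding via Multi-Window Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling-window double machine learning (DML) estimates the drifting lag coefficients of a confounded vector autoregression. Its theory covers windows of length $N=O(T^{2/3})$ and assumes sufficiently accurate nuisance learners. We determine how far it can be improved. Our model has $p\ge2$ lags, stable Lipschitz coefficients, and $d$ exogenous Markov confounders with a positive $s$-Hölder transition density. The confounder effect is $s$-Hölder in the confounders and $\beta$-Hölder in time, where $s$ and $\beta\in(1/4,1]$ are known. We find the minimax risk for the window-averaged coefficient up to constants, for every window up to half the available past. For $\beta=1$ and $D=d(p-1)$, the current coefficient has minimax rate $T^{-1/3}+T^{-4s/(6s+D)}$, and error $N^{-1/2}$ is attainable exactly up to $N\asymp T^{\gamma^*}$, where

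$$\gamma^*=\min\Big\{1,\ \max\Big\{\frac{4s}{s+D},\ \frac{8s}{6s+D}\Big\}\Big\}.$$

The optimal estimator uses longer windows for finer features of the confounders. It needs their law only when $N>T^{2/3}$. With that law known, it gives valid $z$-tests for $N=T^\gamma$, $2/3\le\gamma<\gamma^*$.

## 1 Introduction

Lag effects in time series change, and so do the effects of confounders. Tan et al. (2026) handle both by running DML in a rolling window. They prove asymptotic normality around a window-averaged target under two key conditions. Condition (W) caps the window at $O(T^{2/3})$. Condition (N), which they do not verify for any learner, includes a product rate for the nuisance errors. Which of these restrictions belong to the problem, and which to the method?

For a concrete case, take standard normal noise $e_t$ and

$$Y_t=\theta Y_{t-1}+\sqrt\theta\,\{H(W_{t-1})-H(W_{t-2})\}+(1-\theta)e_t .$$

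If the values $H(W_t)$ were independent standard normals, $Y$ would be exactly white noise. For a rough $H$, the edge therefore shows mainly at pairs of dates with nearly equal confounders. Under Lipschitz drift, a coefficient of size $\theta$ can vanish in $T\theta$ steps, but the term that hides it needs $T\sqrt\theta$ steps to change. These two time scales drive our results.

Under Assumption 1 below, our contributions are:

1. We find the **minimax rate as a function of the window length**, with no logarithmic gap (Theorem 1).
2. We attain it by **multi-window matching**, and obtain $z$-tests beyond (W) when the confounder law is known and $\gamma^*>2/3$ (Theorem 2).
3. We construct a **hidden lag** that limits every lag-selection and edge-discovery rule (Theorem 3).
4. We prove **two limits of rolling DML**: its product rate fails too early, and a short lookback loses a power of $T$ when $D>4s$ (Proposition 4).

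## 2 Related Work

**DML and drifting autoregressions.** DML is due to Chernozhukov et al. (2018). Yu et al. (2026) treat time series with time-invariant nuisances, and Tan et al. (2026) allow drift. Without confounding, Lipschitz autoregressive coefficients have minimax rate $T^{-1/3}$ (Moulines et al., 2005).

**Rough nuisances in independent data.** The rate $N^{-4s/(4s+D)}$ for constant parameters appears in Robins et al. (2008) and Shen et al. (2020). Aronow and Lopatto (2026) and Dobriban et al. (2026) study how it changes under rough designs. Kennedy et al. (2024) and Hou and Li (2026) give pointwise rates for effects localized in *all* covariates. Our target is localized in time alone. Closest in this respect is the single-bandwidth dose-response estimator of Bonvini and Kennedy (2022), who leave a matching lower bound open. For $\beta=1$, balancing $N^{-4s/(4s+D)}$ against the drift $N/T$ suggests the rate $T^{-4s/(8s+D)}$. The true rate is polynomially faster when $D>4s$.

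**Borrowed tools.** We use projection U-statistics (Laurent, 1996; Robins et al., 2008), density weighting (Powell et al., 1989), and telescoping as in multilevel Monte Carlo (Giles, 2008). The lower bound uses the classical cancellation of ARMA factors and Gaussian moment matching (Wang et al., 2008). Bumps whose squares sum to one also appear in Aronow and Lopatto (2026).

## 3 Methodology

### 3.1 The Model and Its Window Target

Let $Y_t\in\mathbb R^n$ and $W_t\in[0,1]^d$. Stack the lags as $\mathbf T_t=(Y_{t-1},\dots,Y_{t-p})$ and $C_t=(W_{t-1},\dots,W_{t-p})$. We observe times $1,\dots,T$ of the causal solution of

$$Y_t=\Theta_t^\top\mathbf T_t+g(t/T,C_t)+\varepsilon_t,\qquad t\in\mathbb Z,$$

where $\Theta_t^\top=(A_1(t/T),\dots,A_p(t/T))$. The Hölder norm $\|\cdot\|_{C^s}$ uses derivatives up to order $\lceil s\rceil-1$.

**Assumption 1.** Fix $p\ge2$, $s>0$, $\beta\in(1/4,1]$, $\rho\in(0,1)$ and $L\ge2$.

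- **(A1)** $W$ is a stationary Markov chain with transition density $q\ge1/L$ and $\|q\|_{C^s}\le L$.
- **(A2)** The $\varepsilon_t$ are centred and independent of each other and of $W$. Their coordinates have $L^8$ norm at most $L$. Also $\operatorname{Var}\varepsilon_t=\Sigma(t/T)\succeq I/L$, with $\Sigma$ being $L$-Lipschitz.
- **(A3)** Each $A_k$ is $L$-Lipschitz, and $\sum_{k,j}|A_k(u)[i,j]|\le\rho$ for all $i,u$.
- **(A4)** $\|g(u,\cdot)\|_{C^s}\le L$ and $\|g(u,\cdot)-g(u',\cdot)\|_\infty\le L|u-u'|^\beta$.

Write $\mathcal P(q)$ for the class with a given $q$. It satisfies conditions (M), (S), (D) and (H) of Tan et al. (Appendix A.1).

Fix $u_0\in(0,1]$ and put $t_0=\lfloor u_0T\rfloor$. Let $I(N)=\{t_0-N+1,\dots,t_0\}$, with $1\le N\le t_0/2$. With $V_t=\mathbf T_t-E[\mathbf T_t\mid C_t]$ and $J_t=EV_tV_t^\top$, the target of Tan et al. is

$$\bar\Theta=\Big(\sum_{t\in I(N)}J_t\Big)^{-1}\sum_{t\in I(N)}J_t\Theta_t .$$

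For $N=1$ it is the current coefficient. Throughout,

$$D=d(p-1),\qquad a=\frac D{4s},\qquad b=\frac1{4\beta}.$$

Unless stated otherwise, constants depend only on $n,d,p,s,\beta,\rho,L,u_0$.

### 3.2 Multi-Window Matching

**Pair statistics.** Put $X_t=(Y_t,\mathbf T_t)$ and $Z_t=(W_{t-2},\dots,W_{t-p})\in[0,1]^D$. Let $\mu$ be the density of $Z_t$, and take a weight $\omega=\mu^{-1/2}$ or $\omega=1$. Let $K_j$ be the kernel of the $L^2(dz)$ projection $\Pi_j$ onto piecewise polynomials of degree below $\lceil s\rceil$ on dyadic cubes of side $2^{-j}$.

Set $\ell=\lceil\log^2T\rceil$. For an interval $I$, let $Q(I,K)$ be the average of

$$\tfrac12\,\omega(Z_t)\omega(Z_{t'})K(Z_t,Z_{t'})(X_t-X_{t'})(X_t-X_{t'})^\top$$

over $t,t'\in I$ with $\ell<|t-t'|<|I|-\ell$. Every $t$ has exactly $|I|-2\ell-1$ partners.

**Windows.** For a target accuracy $x$, set

$$N_*=\max(N,\lceil Tx\rceil),\qquad B=\lceil Tx^{2b}\rceil,\qquad j_*=\Big\lceil\frac{\log_2(1/x)}{2s}\Big\rceil .$$

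1. If $N_*\ge B$ or $a<1$, cut $I(N_*)$ into blocks $I$ with lengths in $[B',2B')$, where $B'=\min(B,N_*)$. Put $\hat\Omega=\sum_I(|I|/N_*)\,Q(I,K_{j_*})$.
2. Otherwise put $\kappa=s(1+2b)$ and $N_j=\lceil B2^{-\kappa(j_*-j)}\rceil$. Let $j_0$ be the largest $j$ with $N_j\le N_*$, and put
$$\hat\Omega=Q(I(N_*),K_{j_0})+\sum_{j=j_0+1}^{j_*}Q(I(N_j),K_j-K_{j-1}).$$

**Estimator.** In terms of the blocks of $\hat\Omega$, set $\hat\Theta=(\hat\Omega^{TT})^{-1}\hat\Omega^{TY}$. Set $\hat\Theta=0$ instead if $\lambda_{\min}(\hat\Omega^{TT})<c_J/2$, with $c_J$ from Lemma A.1. No data after $t_0$ are used.

**Standard errors.** Use a grid of side $1/\lceil\log T\rceil$. Average $X_{t'}$ over those of the last $\lceil\sqrt T\rceil$ times $t'\le t$ for which $Z_{t'}$ shares a cell with $Z_t$. Clip each coordinate at $\pm L/(1-\rho)$, and subtract the result from $X_t$ to get $(\tilde Y_t,\tilde{\mathbf T}_t)$. Put

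$$\hat s_{li}^2=N^{-2}\sum_{t\in I(N)}\big[(\hat\Omega^{TT})^{-1}\tilde{\mathbf T}_t\big]_l^2\,\big[\tilde Y_t-\hat\Theta^\top\tilde{\mathbf T}_t\big]_i^2 .$$

## 4 Theoretical Analysis

Define $r=\max(r_1,r_2)$, where

$$r_1=\min\{N^{-1/2},T^{-1/3}\},\qquad r_2=\min\Big\{(TN)^{-\frac1{2+2a+2b}},\ T^{-\frac2{3+2a+2b}},\ T^{-\frac1{1+a+2b}}\Big\}.$$

Equivalently, $r_1$ and $r_2$ solve, respectively,

$$x^2\max(N,Tx)=1,\qquad x^{2+2a}\cdot Tx^{2b}\cdot\max(N,Tx,Tx^{2b})=1. \tag{1}$$

Both left sides increase in $x$.

**Theorem 1 (Minimax rate).** *Under Assumption 1, for all large $T$, every admissible $q$ and every $1\le N\le t_0/2$,*

$$cr\le\inf_{\tilde\Theta}\sup_{P\in\mathcal P(q)}E_P\|\tilde\Theta-\bar\Theta\|\le Cr .$$

*The infimum allows estimators that know $q$ and use the whole series. The upper bound is attained by $\hat\Theta$ with $x=r$ and $\omega=\mu^{-1/2}$. If $N\le T^{2/3}$, it is also attained with $\omega=1$, which does not use $q$.*

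**The longest window.** For $N\asymp T^\gamma$, Theorem 1 shows that error $O(N^{-1/2})$ is attainable if and only if

$$\gamma\le\gamma^*:=\min\Big\{1,\ \max\Big\{\frac1{a+b},\ \frac4{3+2a+2b},\ \frac2{1+a+2b}\Big\}\Big\}.$$

For $\gamma<\min(2/3,\gamma^*)$ the error is even $o(N^{-1/2})$. In the remaining range below $\gamma^*$ we have valid $z$-tests.

**Theorem 2 (Asymptotic normality).** *Let $N=\lfloor T^\gamma\rfloor$ with $2/3\le\gamma<\gamma^*$. Take $\omega=\mu^{-1/2}$ and $x=N^{-1/2}T^{-\epsilon}$, for a sufficiently small fixed $\epsilon>0$. Along every sequence of laws in $\mathcal P(q)$, for each entry,*

$$(\hat\Theta_{li}-\bar\Theta_{li})/\hat s_{li}\xrightarrow{d}\mathcal N(0,1).$$

**Theorem 3 (A hidden lag).** *Fix $\nu>0$ and $0\le k<p$. There is $c_\nu>0$ such that, for all large $T$ and every admissible $q$ and $N$, the following two distributions of the data are within total variation $\nu$:*

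- *a stationary Gaussian VAR in $\mathcal P(q)$ of order $k$, with $g=0$;*
- *a mixture of laws in $\mathcal P(q)$ with common coefficients, which on $I(N)$ are constant, have order $k+1$, and satisfy $|A_{k+1}[1,1]|=c_\nu r$.*

**Proof idea.** A coefficient of size $x$ can be hidden by confounding of size $\sqrt x$. That confounding varies over cubes of volume $x^{2a}$ and over $Tx^{2b}$ dates. The second equation in (1) says that $x^2$ times the number of matching pairs of dates is one. The estimator reaches this limit because fine features have small amplitude, so their products drift slowly and can be averaged for longer.

**Lag selection and edges.** By Theorem 3, no rule selects the lag order uniformly consistently when the last coefficient has size $c_\nu r$. With $k=0$, a rule with false discovery rate at most $\alpha$ on $\mathcal P(q)$ has worst-case power at most $\alpha+\nu$ for such an edge. Conversely, take $N=1$ and $\kappa_T\to\infty$. By Theorem 1 and Markov's inequality, thresholding $\hat\Theta$ at $\kappa_Tr$ consistently recovers the current graph if all nonzero coefficients exceed $2\kappa_Tr$ in absolute value.

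**Limits of rolling DML.** Let $\Delta_{T,t}$ and $\Delta_{Y,t}$ be the learners' errors for $E[\mathbf T_t\mid C_t]$ and $E[Y_t\mid C_t]$. Put $\Delta_{g,t}=\Theta_t^\top\Delta_{T,t}-\Delta_{Y,t}$, and let $\|\cdot\|_N$ be the root mean square over $I(N)$. Condition (N) requires $\sqrt N\|\Delta_T\|_N\|\Delta_g\|_N\to0$ in probability.

**Proposition 4.** *Under Assumption 1:*

*(a) If $a\ge1$, every estimator that uses only the observations in $I(M)$ has worst-case risk at least $cM^{-1/(1+a)}$.*

*(b) Let $N\ge T^{\gamma_{\rm DML}}$, where $\gamma_{\rm DML}=2/(1+2a+2b)$. For any learners and all large $T$, some law in $\mathcal P(q)$ gives $\sqrt N\|\Delta_T\|_N\|\Delta_g\|_N\ge c$ with probability at least $1/32$.*

Whenever $\gamma_{\rm DML}<1$ we have $\gamma_{\rm DML}<\gamma^*$, so (N) fails polynomially before the problem becomes impossible. By (a), when $D>4s$, a lookback of $O(T^{2/3})$ misses the rate $T^{-1/3}$ by a power of $T$. For $\beta=1$ that rate is attainable up to $D=6s$.

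## 5 Illustration

The table evaluates the exponents for $\beta=1$ at the dimensions of the synthetic benchmark of Tan et al. ($d=3$, $p=5$, so $D=12$). These are worst-case values over our class, not simulations of that benchmark.

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Rate exponent for the current coefficient | 2/9 | 1/3 | 1/3 | 1/3 |
| Longest window, $\gamma^*$ | 4/9 | 2/3 | 4/5 | 1 |
| (N) fails by $\gamma_{\rm DML}$ | 4/15 | 4/9 | 4/7 | 2/3 |

At $s=2$, the rate $T^{-1/3}$ is attainable, but it requires a lookback of order $T^{5/6}$.

## 6 Conclusion and Future Work

In our class with $\beta=1$ and a known confounder law, the window limit $T^{2/3}$ can be exceeded when $D<6s$. No method reaches it when $D>6s$. Three questions remain: adapting to $s$ and $\beta$, estimating the long-window target with unknown $q$, and finding the efficient variance. Our limiting variance treats the effect of $W_{t-1}$ as noise, so it can exceed that of DML where both apply.

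## Appendix A: Full Proofs

**Roadmap.** Section A.1 reduces the problem to a quadratic functional and controls dependence. Sections A.2 and A.3 analyse the estimator. Sections A.4 and A.5 prove the lower bounds.

### A.1 Notation and basic facts

Define

$$S_t=\omega(Z_t)\,(1,\ X_t,\ \operatorname{vec}X_tX_t^\top),\qquad f_t(z)=\mu(z)E[S_t\mid Z_t=z],\qquad\langle f,f'\rangle=\int ff'^\top dz .$$

Let $\Lambda$ be the linear map that subtracts one block of entries from another so that
$$\Lambda(S_tS_{t'}^\top)=\omega(Z_t)\omega(Z_{t'})(X_tX_t^\top-X_tX_{t'}^\top).$$
By symmetry, $Q(I,K)$ is $\Lambda$ applied to the pair average of $F_{tt'}=S_tS_{t'}^\top K(Z_t,Z_{t'})$. Put

$$\Omega_t=\Lambda\langle f_t,f_t\rangle=\int\omega^2\mu^2\operatorname{Cov}(X_t\mid Z_t=z)\,dz .$$

The kernel $K_j$ is bounded by $C2^{jD}$ and vanishes unless its arguments share a cube. Hence $\Pi_j$ is bounded in sup norm, and Taylor's theorem gives $\|f-\Pi_jf\|_\infty\le C2^{-js}\|f\|_{C^s}$. The operators $P_j=\Pi_j-\Pi_{j-1}$ are mutually orthogonal projections.

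**Lemma A.1 (Reduction).** *We have $\Omega_t^{TY}=\Omega_t^{TT}\Theta_t$ and $c_JI\preceq\Omega_t^{TT}\preceq CI$ for a constant $c_J>0$. If $\omega=\mu^{-1/2}$, then $\Omega_t^{TT}=J_t$. Moreover,*

$$\|f_t\|_{C^s}\le C,\qquad\|f_t-f_{t'}\|_\infty\le C(|t-t'|/T)^\beta .$$

*Proof.* The stationary density of $W$ is a mixture of the functions $q(w,\cdot)$. So $\mu$ and $\omega$ are bounded below and bounded in $C^s$.

*Step 1: identities.* The vector $\mathbf T_t$ depends on $W$ only through times up to $t-2$. By the Markov property it is independent of $W_{t-1}$ given $Z_t$. Thus $V_t=\mathbf T_t-E[\mathbf T_t\mid Z_t]$. Given $Z_t$, it is uncorrelated with $g(t/T,C_t)+\varepsilon_t$, which gives the identities.

Given $W$ and the noise before $t-p$, $\mathbf T_t$ is an affine function of $(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$. The inverse map is the model equation, whose linear part is bounded. Hence $\operatorname{Cov}(\mathbf T_t\mid Z_t)\succeq cI$.

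*Step 2: regularity.* By (A3), a product of $p$ consecutive companion matrices has $\ell^\infty$ operator norm at most $\rho$. Therefore

$$X_t=\sum_{k\ge0}\Psi_{t,k}\,g\big(\tfrac{t-k}T,C_{t-k}\big)+\sum_{k\ge0}\Psi_{t,k}\varepsilon_{t-k}=:G_t+E_t,$$

with $\|\Psi_{t,k}\|\le C\rho^{k/p}$. Telescoping gives $\|\Psi_{t,k}-\Psi_{t',k}\|\le Ck\rho^{k/p}|t-t'|/T$.

View $G_t$ as a function of $w_k=W_{t-k}$, $k\ge1$. Uniformly in the other arguments, it is bounded in $C^s$ as a function of $z=(w_2,\dots,w_p)$, and it is $\beta$-Hölder in $t/T$. Also $\operatorname{Var}E_t$ is bounded and Lipschitz in $t/T$.

Now $f_t(z)$ is the integral of

$$\omega(z)\prod_{k=1}^pq(w_{k+1},w_k)\cdot\big(1,\ G_t,\ \operatorname{vec}(G_tG_t^\top+\operatorname{Var}E_t)\big)$$

against $dw_1$ and the stationary law of $(w_k)_{k>p}$. Since $C^s$ is an algebra, the remaining bounds follow. ∎

**A coupling.** Write $q=\frac1{2L}+(1-\frac1{2L})q'$, so that $q'\le2L$. Let $R_t$ be independent Bernoulli$(1/(2L))$ variables. Draw $W_t$ uniformly if $R_t=1$, and from $q'(W_{t-1},\cdot)$ otherwise. The data are then a function of independent innovations, each made of $R_t$, a random seed and $\varepsilon_t$. Given $R$, any $k$ distinct $W_t$ have joint density at most $(2L)^k$.

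Redraw the innovation at time $i$, and mark the new variables with a star. The two chains agree from the first time $i^+>i$ with $R_{i^+}=1$. Put

$$\zeta_t=1\{t\ge i\}\,\rho^{(t-i^+-p)_+/p},\qquad y_t=1+\sum_{k\ge0}\rho^{k/p}\big(|\varepsilon_{t-k}|+|\varepsilon^*_{t-k}|+|\varepsilon_{i-k}|+|\varepsilon^*_{i-k}|\big).$$

The expansion of $X_t$ gives

$$|S_t|+|S_t^*|\le Cy_t^2,\qquad|S_t-S_t^*|\le C\zeta_ty_t^2,\qquad Z_t=Z_t^*\ \text{ unless }\zeta_t=1. \tag{A.1}$$

The $y_t$ have bounded eighth moments and are independent of both chains and their indicators. Since $i^+-i$ is geometric, $\|\zeta_t\|_{L^2}\le C\varrho^{t-i}$ for some $\varrho<1$.

For $t>i$, (A.1) also holds if all innovations up to $i$ are redrawn. So the entries of $V_tV_t^\top$ have geometrically decaying autocovariances, which gives (D) of Tan et al. Their (M), (S) and (H) follow from Assumption 1 and Lemma A.1.

Call a quantity *negligible* if it is $O(T^{-k})$ for every $k$. Variances are meant entrywise, and times lie in $[1,T]$.

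**Lemma A.2 (Dependence).**

*(i) Take at most four times, possibly repeated, in groups separated by gaps longer than $\ell$. Multiply at most one entry of $S$ for each time by a polynomially bounded function of their $Z$'s. Making the groups independent changes the expectation negligibly.*

*(ii) For bounded functions $h_t$, $\operatorname{Var}\sum_th_t(Z_t)^\top S_t\le C\ell\sum_t\|h_t\|_\infty^2$.*

*(iii) Let $K=K_j$ or $K_j-K_{j-1}$. Let $w_{tt'}\ge0$ be symmetric and zero for $|t-t'|\le\ell$. Then*

$$\operatorname{Var}\sum_{t,t'}w_{tt'}F_{tt'}\le C\sum_tv_t^2,\qquad v_t^2=\Big(\sum_{t'}w_{tt'}\Big)^2+2^{jD}\sum_{t'}w_{tt'}^2 .$$

*Proof.* For (i), redraw separately for each group all innovations up to the end of the previous group. The groups become independent. By (A.1), the error is at most a power of $T$ times $\varrho^\ell$. Part (ii) follows by applying (i) to distant times and Cauchy–Schwarz to the others.

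For (iii), call the sum $U$, and let $U^{(i)}$ be its value after innovation $i$ is redrawn. By (A.1) and symmetry,

$$|U-U^{(i)}|\le C\sum_t\zeta_t\sum_{t'}w_{tt'}y_t^2y_{t'}^2\big(|K(Z_t,Z_{t'})|+|K(Z_t^*,Z_{t'}^*)|\big).$$

For partners $t',t''$ of $t$, consider $E[|K(Z_t,Z_{t'})K(Z_t,Z_{t''})|\mid R]$. By the density bound it is at most $C$ if $|t'-t''|\ge p$, and at most $C2^{jD}$ otherwise. The same holds for the starred chain.

Since $\zeta_t$ is a function of the indicators after $i$, Minkowski's inequality gives
$$\|U-U^{(i)}\|_{L^2}\le C\sum_{t\ge i}\varrho^{t-i}v_t.$$
The Efron–Stein inequality, $\operatorname{Var}U\le\frac12\sum_iE(U-U^{(i)})^2$, and Young's convolution inequality finish the proof. ∎

### A.2 Upper bound in Theorem 1

Let $T^{-1/2}\le x\le T^{-c}$, which covers $x=r$. Then $B\ge T^{1-b}$ and $N_*\ge\sqrt T$. Since $b<1$, every interval used is much longer than $\ell$, and for large $T$ it lies inside the sample.

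In the multi-window case, $N_*<B$ forces $b<1/2$. Hence

$$s/\beta<\kappa<2s\le D/2. \tag{A.2}$$

Also $B2^{-\kappa j_*}\le2Tx^{1/2+3b}\le2Tx^{5/4}$, while $N_*\ge Tx$. So $j_0\ge0$, and $2^{-j_0}$ is at most a negative power of $T$.

Let $\Omega_*$ be the average of $\Omega_t$ over $I(N_*)$.

*Step 1: bias.* For a projection $\Pi$ with kernel $K$, Lemma A.2(i) gives $EF_{tt'}=\langle\Pi f_t,\Pi f_{t'}\rangle$ up to a negligible error. The pair set is symmetric with uniform marginals, so

$$\operatorname*{avg}_{t,t'}\langle\Pi f_t,\Pi f_{t'}\rangle=\operatorname*{avg}_t\langle\Pi f_t,\Pi f_t\rangle-\tfrac12\operatorname*{avg}_{t,t'}\langle\Pi(f_t-f_{t'}),\Pi(f_t-f_{t'})\rangle .$$

On intervals of length at most $2B$, the last term is $O((B/T)^{2\beta})=O(x)$. Truncation at level $j_*$ costs $O(2^{-2sj_*})=O(x)$. This handles the one-window case and the base term of the multi-window case.

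For $j=j_*-k>j_0$ and any $t,t',t''\in I(N_j)$,

$$\|\langle P_jf_t,P_jf_{t'}\rangle-\langle P_jf_{t''},P_jf_{t''}\rangle\|\le C2^{-js}(N_j/T)^\beta\le Cx\,2^{-(\kappa\beta-s)k}.$$

Average over the pairs and over $t''\in I(N_*)$, then sum over $k$ using (A.2). By orthogonality of the levels, $\|E\hat\Omega-\Omega_*\|\le Cx$.

*Step 2: variance.* In the one-window case, Lemma A.2(iii) bounds the standard deviation by $C\{N_*^{-1/2}+x^{-a}(N_*B')^{-1/2}\}$. In the multi-window case it gives

$$C\Big\{N_*^{-1/2}+\sum_{j>j_0}N_j^{-1/2}+\sum_{j=j_0}^{j_*}\frac{2^{jD/2}}{N_j}\Big\}\le C\{N_*^{-1/2}+x^{-a}/B\},$$

because $\kappa<D/2$. In all cases the bound is $C(N_*^{-1/2}+\chi)$, where

$$\chi=\begin{cases}x^{-a}/N_*&\text{if }N_*<B\text{ and }a<1,\\ x^{-a}\{B\max(N_*,B)\}^{-1/2}&\text{otherwise.}\end{cases}$$

For $x=r$, (1) gives $N_*^{-1/2}\le x$ and $\chi\le x$. Thus $E\|\hat\Omega-\Omega_*\|\le Cr$.

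*Step 3: inversion.* Put $\Theta_*=(\Omega_*^{TT})^{-1}\Omega_*^{TY}$, which is bounded. If $\hat\Omega^{TT}$ passes the eigenvalue check, then

$$\hat\Theta-\Theta_*=(\hat\Omega^{TT})^{-1}\{(\hat\Omega-\Omega_*)^{TY}-(\hat\Omega-\Omega_*)^{TT}\Theta_*\}.$$

If it fails, then $\|\hat\Omega-\Omega_*\|\ge c_J/2$. Either way, $\|\hat\Theta-\Theta_*\|\le C\|\hat\Omega-\Omega_*\|$.

If $N_*=N$ and $\omega=\mu^{-1/2}$, then $\Theta_*=\bar\Theta$. In the other cases of the theorem, $N_*=\lceil Tr\rceil$; note that $N\le T^{2/3}$ implies $N\le Tr$. By Lemma A.1 and (A3), both $\Theta_*$ and $\bar\Theta$ are then within $CN_*/T\le Cr$ of $\Theta_{t_0}$. ∎

### A.3 Proof of Theorem 2

Since $\gamma<\gamma^*$, a small $\epsilon$ ensures $x\ge\max(r_2,T^{-1/2})$, and also $x^{1+a}N\ge1$ if $a<1$. Since $\gamma\ge2/3$, we have $N_*=N$. So $\chi\le x$, and the bias is $O(x)=o(N^{-1/2})$.

*Step 1: the degenerate part.* Define

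$$F^\circ_{tt'}=F_{tt'}-S_t\,\Pi f_{t'}(Z_t)^\top-\Pi f_t(Z_{t'})\,S_{t'}^\top+\langle\Pi f_t,\Pi f_{t'}\rangle .$$

It integrates to zero in each observation, and $E\|F^\circ_{tt'}\|^2\le C2^{jD}$. By Lemma A.2(i), the expected product of two such terms is negligible if one of the four times is more than $\ell$ from the others.

For each pair, only $O(\ell^2)$ other pairs remain. So $\sum w_{tt'}F^\circ_{tt'}$ has second moment at most $C\ell^22^{jD}\sum w_{tt'}^2$, up to a negligible term. Summing over levels as in A.2 gives $L^2$ norm $O(\ell\chi)=o(N^{-1/2})$.

*Step 2: the linear part.* In the base term, the average of $\Pi f_{t'}$ over the partners of $t$ is within $T^{-c}$ of $f_t$ in sup norm. At higher levels, $\|P_jf_{t'}\|_\infty\le C2^{-js}\le T^{-c}$ and $N_j\ge N$. By Lemma A.2(ii), replacing the former by $f_t$ and dropping the latter costs $o_p(N^{-1/2})$.

Apply $\Lambda$ and use $\omega^2\mu=1$. With $\dot X_t=X_t-E[X_t\mid Z_t]$,

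$$\hat\Omega-\Omega_*=\frac1N\sum_{t\in I(N)}\{\dot X_t\dot X_t^\top+\operatorname{Cov}(X_t\mid Z_t)-2\Omega_t\}+o_p(N^{-1/2}).$$

Put $\eta_t=\varepsilon_t+g(t/T,C_t)-E[g(t/T,C_t)\mid Z_t]$. Then $\dot X_t=(\Theta_t^\top V_t+\eta_t,\ V_t)$, so

$$\hat\Omega^{TY}-\hat\Omega^{TT}\bar\Theta=\frac1N\sum V_t\eta_t^\top+\frac1N\sum\{V_tV_t^\top+E[V_tV_t^\top\mid Z_t]-2J_t\}(\Theta_t-\bar\Theta)+o_p(N^{-1/2}).$$

The second sum is centred and has variance $O(\ell N/T^2)=o(1/N)$. Let $\bar J=\Omega_*^{TT}$ and $\psi_t=[\bar J^{-1}V_t]_l\,\eta_{t,i}$. Then

$$\sqrt N(\hat\Theta-\bar\Theta)_{li}=N^{-1/2}\sum\psi_t+o_p(1).$$

*Step 3: the limit.* Let $\mathcal G_t$ be generated by $W$ up to $t-1$ and $\varepsilon$ up to $t$. The vector $V_t$ is $\mathcal G_{t-1}$-measurable, and $E[\eta_t\mid\mathcal G_{t-1}]=0$ by the Markov property. So the $\psi_t$ are martingale differences with bounded fourth moments.

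Their conditional variances equal $[\bar J^{-1}V_t]_l^2$ times a function of $(t,Z_t)$ with values in $[1/L,C]$. Hence $v=N^{-1}\sum E\psi_t^2\ge c$. By Lemma A.2(ii), the average conditional variance is $v+o_p(1)$. The fourth moments give Lindeberg's condition. These are the two hypotheses of the martingale central limit theorem (Billingsley, 1995, Theorem 35.12), so $(Nv)^{-1/2}\sum\psi_t\xrightarrow{d}\mathcal N(0,1)$.

*Step 4: standard errors.* Write each local mean as a ratio of two averages over $\lceil\sqrt T\rceil$ times. Both have variance $O(\ell/\sqrt T)$, and the denominator has mean at least $c(\log T)^{-D}$. A union bound over the cells and Lemma A.1 show that the fit is consistent for $E[X_t\mid Z_t]$, with error probabilities uniform in $t$.

That conditional mean lies in the clipping range. So the fitting errors are bounded, and their average fourth power is $o_p(1)$. Also $\hat\Omega^{TT}-\bar J$ and $\max_{t\in I(N)}\|\hat\Theta-\Theta_t\|$ are $o_p(1)$. Cauchy–Schwarz now gives $N\hat s_{li}^2=N^{-1}\sum\psi_t^2+o_p(1)$.

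Finally, the variables $\psi_t^2-E[\psi_t^2\mid\mathcal G_{t-1}]$ are uncorrelated with bounded variance. So $N\hat s_{li}^2=v+o_p(1)$, and Slutsky's lemma concludes. ∎

### A.4 Theorem 3 and the lower bound in Theorem 1

For $t\ne t'$,

$$P(|Z_t-Z_{t'}|_\infty\le2\delta)\le C\delta^D. \tag{A.3}$$

Indeed, let $t>t'$ and reveal the chain in time order. Each of $W_{t-p},\dots,W_{t-2}$ must fall in a cube of side $4\delta$ determined by an earlier value. This argument also covers overlapping lags.

Take a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)^2=1$. For $\tau,\delta\in(0,1]$ and $j\in\mathbb Z^{1+D}$, put

$$\varphi_j(u,z)=\varphi(u/\tau-j_0)\prod_{i=1}^D\varphi(z_i/\delta-j_i),\qquad H=\sum_j\xi_j\varphi_j,\qquad H_t=H(t/T,Z_{t+1}).$$

Then $\sum_j\varphi_j^2=1$, and at most $2^{D+1}$ terms are nonzero at any point. For amplitudes $\lambda_t$ and independent standard normals $e_t$, define

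$$U_t=\theta_tU_{t-1}+\lambda_tH_t-\lambda_{t-1}H_{t-1}+\sigma_te_t, \tag{A.4}$$

where $\theta_t=\lambda_{t-1}^2$ and $\sigma_t^2=1+\theta_t^2-\lambda_t^2-\lambda_{t-1}^2$. Both $H_t$ and $H_{t-1}$ are functions of $t$ and $C_t$.

**Lemma A.3 (Masking).** *Suppose $\lambda_t^2\le\bar\theta\le1/4$, and $\lambda_t=0$ outside an interval of $M_1$ times. Put $M_2=\min(M_1,1+2T\tau)$ and suppose $M_2\delta^D\le3$. Draw the $\xi_j$ independently from the $m$-point Gauss–Hermite law, which shares its first $2m-1$ moments with $\mathcal N(0,1)$. Then*

$$\mathrm{TV}\{(W,U),(W,e)\}\le C\bar\theta(M_1M_2\delta^D)^{1/2}+C_m\bar\theta^mM_1\delta^{-D}.$$

*Proof.* Outside that interval and the time just after it, $U_t=e_t$. On the remaining times, (A.4) reads $\mathsf AU=\mathsf BH+\sigma e$, where $\sigma$ is diagonal and

$$(\mathsf Av)_t=v_t-\theta_tv_{t-1},\qquad(\mathsf Bv)_t=\lambda_tv_t-\lambda_{t-1}v_{t-1}.$$

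Both $\mathsf A\mathsf A^\top$ and $\mathsf B\mathsf B^\top+\sigma^2$ are tridiagonal, with diagonal $1+\theta_t^2$ and subdiagonal $-\theta_t$. So they are equal. Also $\|\mathsf A^{-1}\|\le2$, $\|\mathsf B\|^2\le4\bar\theta$ and $1/2\le\sigma_t^2\le1$.

*Step 1: Gaussian coefficients.* Suppose first that the $\xi_j$ are standard normal. Let $\mathsf K$ be the covariance of $(H_t)$ given $W$. Then $U$ given $W$ is centred Gaussian with covariance

$$I+\Delta,\qquad\Delta=\mathsf A^{-1}\mathsf B(\mathsf K-I)\mathsf B^\top\mathsf A^{-\top}.$$

The matrix $\mathsf K$ has unit diagonal. Its other entries are at most one in absolute value, and vanish unless $|t-t'|\le2T\tau$ and $|Z_{t+1}-Z_{t'+1}|_\infty\le2\delta$. By (A.3), $E\|\Delta\|_F^2\le C\bar\theta^2M_1M_2\delta^D$.

If $\|\Delta\|_F\le1/2$, the Kullback–Leibler divergence from $\mathcal N(0,I)$ is at most $\|\Delta\|_F^2/2$. By Pinsker's inequality, the total variation is therefore at most $2\|\Delta\|_F$ in all cases. Averaging over $W$ gives the first term.

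*Step 2: bounded coefficients.* Replace the Gaussian $\xi_j$ one at a time. Given $W$, we have $\mathsf AU=\sum_j\xi_jv_j+\sigma e$. Here $|v_j|^2\le4\bar\theta n_j$, where $n_j$ counts the times with $\lambda_t\varphi_j(t/T,Z_{t+1})\ne0$.

The $2m$-th derivative in $y$ of the density of $yv_j+\sigma e$ has $L^1$ norm at most $C_m|v_j|^{2m}$. To see this, standardize the noise and rotate the shift onto one axis. By Taylor's theorem and the matched moments, one replacement costs at most $C_m\bar\theta^mn_j^m$.

Split the times by residue modulo $p-1$. Within a class the $Z$'s do not overlap, so the count is dominated by a binomial variable with mean at most $CM_2\delta^D\le C$. Thus $En_j^m\le C_m$. At most $CM_1\delta^{-D}$ indices $j$ matter, which gives the second term. ∎

**Membership in the class.** Fix $m=\lceil1+3a+2b\rceil$. For $x\in(0,1]$ and a small $c_0>0$, put

$$\tau=x^{2b},\qquad\delta=x^{1/(2s)},\qquad h=\max(N/T,x,\tau),$$

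$$\lambda(u)=\sqrt{c_0x}\,\Big(1-h^{-1}\operatorname{dist}\big(u,[\tfrac{t_0-N}T,\tfrac{t_0}T]\big)\Big)_+,\qquad\lambda_t=\lambda(t/T).$$

Then $\theta_t=c_0x$ on $I(N)$. Since $h\ge x$, both $\theta$ and $\sigma^2$ are $Cc_0$-Lipschitz in rescaled time.

For every value of $\xi$, the function $\lambda H$ has $C^s$ norm in $z$ at most $C\sqrt{c_0x}\,\delta^{-s}=C\sqrt{c_0}$. It is bounded by $C\sqrt{c_0x}$ and, since $h\ge\tau$, it is $C\sqrt{c_0x}/\tau$-Lipschitz in $u$. Its $\beta$-Hölder constant is thus at most $C\sqrt{c_0x}\,\tau^{-\beta}=C\sqrt{c_0}$.

So for small $c_0$, (A.4) together with $n-1$ independent standard Gaussian noise series belongs to $\mathcal P(q)$.

**Proof of Theorem 3.** *Case $r_2\ge r_1$.* Take $x=r_2$. Then $T\tau\ge1$, $M_1\le4Th$ and $M_2\le3T\tau$. By (1),

$$x^2M_1M_2\delta^D\le12,\qquad M_2\delta^D\le3/(x^2Th)\le3 .$$

Also $M_1\le4T\le4x^{-(1+a+2b)}$, so $x^mM_1\delta^{-D}\le4$. Lemma A.3 bounds the total variation by $Cc_0$.

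*Case $r_1>r_2$.* Take $x=r_1$ and $h=\max(N/T,x)$. Keep the same formula for $\theta_t$, and let $U_t=\theta_tU_{t-1}+e_t$. The divergence from white noise is $\frac12\sum\theta_t^2EU_{t-1}^2\le Cc_0^2x^2Th=Cc_0^2$. The total variation is again at most $Cc_0$.

Choosing $Cc_0\le\nu$ proves the case $k=0$. For $k\ge1$, define the first series under both hypotheses by $Y_t=\frac\rho2Y_{t-k}+U_t$. A common filter cannot increase total variation. Under the alternative, the autoregressive part is

$$\theta_tY_{t-1}+\tfrac\rho2Y_{t-k}-\tfrac\rho2\theta_tY_{t-k-1}.$$

For small $c_0$ this satisfies (A3), and it has order $k+1$ on the window. ∎

**Completion of Theorem 1.** Take $k=0$ and $\nu=1/2$. The coefficients are constant on the window, so one entry of $\bar\Theta$ equals $0$ under the null and $c_\nu r$ under every alternative. Any estimator misses by at least $c_\nu r/2$ with probability at least $1/4$ under the null or under the mixture. ∎

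### A.5 Proof of Proposition 4

*(a)* Use model (A.4) with $x=M^{-1/(1+a)}$. Compare it with the auxiliary process in which $\lambda_t$ is set to zero outside $[t_0-M,t_0]$. For that process $M_2\le M_1\le2M$, and $M_2\delta^D\le2M^{(1-a)/(1+a)}\le2$. Also $x^2M^2\delta^D=1$. By Lemma A.3, it is within $Cc_0$ of white noise.

On $I(M)$, the two processes obey the same recursion from different starting values. Condition on $W$, $\xi$ and the earlier noise. Their laws on $I(M)$ then differ only by a shift in the mean of the first observation, whose expected size is at most $Cc_0x$.

So the retained data are within total variation $Cc_0$ of the null, while the targets differ by $c_0x$. Conclude as in the completion of Theorem 1.

*(b)* Put $y=T^{-1/(2+4a+4b)}$, $\tau=y^{1/\beta}$ and $\delta=y^{1/s}$, so that $T\tau\delta^D=y^{-2}$. Let the $\xi_j$ be independent random signs. Take $\Theta=0$ and standard Gaussian noise, with first series $Y_t=c_0yH_t+e_t$. As in A.4, this model lies in $\mathcal P(q)$ for small $c_0$.

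Here $\Delta_g=-\Delta_Y$. The first coordinates of $E[Y_t\mid C_t]$ and $E[\mathbf T_{t'}\mid C_{t'}]$ are $c_0yH_t$ and $c_0yH_{t'-1}$.

Fix $t,t'\in I(N)$ with $t'\ne t+1$. Given $W$, let $j$ and $j'$ index the largest bumps in $H_t$ and $H_{t'-1}$. Each has value at least $c_1=2^{-(D+1)/2}$. By (A.3), with probability $1-O(\delta^D)$, $H_t$ does not involve $\xi_{j'}$ and $H_{t'-1}$ does not involve $\xi_j$.

On this event, fix all other signs. If the data were generated with these two bumps removed, they would be independent of the two signs. Both learner errors would then be at least $c_0c_1y$ with probability at least $1/4$.

Restoring the bumps changes the law by at most $Cc_0y(n_j+n_{j'})^{1/2}$ in total variation, where $n_j$ counts the visits to bump $j$. By (A.3), $E(n_j+n_{j'})\le C(1+T\tau\delta^D)\le Cy^{-2}$. So for small $c_0$ and large $T$, both errors are that large with probability at least $1/8$.

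Let $\phi$ and $\phi'$ be the fractions of window times at which the respective errors are that large. At most a quarter of the pairs have $t'=t+1$, so $E\phi\phi'\ge1/16$. Hence $P(\phi\phi'\ge1/32)\ge1/32$, and this also holds for some fixed choice of signs. On that event,

$$\sqrt N\,\|\Delta_T\|_N\|\Delta_g\|_N\ge c\sqrt N\,y^2\ge c,$$

because $N\ge T^{\gamma_{\rm DML}}=y^{-4}$. ∎
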